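# The Price of Non-Uniformity in Multiclass Online Learning with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study realizable online learning with bandit feedback when the learner is not told which member of a nested sequence $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ contains the target. Hanneke, Shaeiri, and Wang [2025] gave a learner that makes at most $(k+d_k)^2$ mistakes on $\mathcal H_k$, where $d_k$ is the bandit Littlestone dimension of $\mathcal H_k$. A learner that knows $k$ needs only $d_k$. We ask how much of this gap is necessary as $d_k\to\infty$, and prove two results. (1) For deterministic learners and $K$ labels, the best bound valid for all nested sequences is $(\min\{K,4\}+o(1))\,d_k$. Thus the doubling trick can be beaten with three labels, and it is optimal from four labels on. (2) For randomized learners facing an oblivious adversary, with infinitely many labels, the corresponding factor over the optimal randomized mistake bound lies between $4$ and $4.64$. Under full supervision this factor is $1$. Both lower bounds use finite classes on a countable domain, and they survive any prescribed additive penalty for the index $k$.

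## 1 Introduction

A learner rarely knows in advance how complicated its target is. The non-uniform framework accounts for this by letting the guarantee depend on the target. Its basic theorems say that a class is non-uniformly learnable exactly when it is a countable union of uniformly learnable classes. This paper measures what is lost in passing from the pieces to their union.

We work in the realizable online model with bandit feedback. In each round the learner sees an instance, guesses its label, and is told only whether the guess was right. For this model, Hanneke, Shaeiri, and Wang [2025] proved the countable union theorem, with pieces of finite bandit Littlestone dimension. Their argument builds on that of Lu [2024] for binary labels. If the $k$-th piece has dimension $d_k$, their learner makes at most $(k+d_k)^2$ mistakes on it.

They also showed that finite unions preserve finite dimension, so the pieces can be taken to be nested. For nested pieces, the doubling trick reduces the bound to $4d_k$. But doubling discards everything at each restart, and it uses the uniform learners only as black boxes. One would expect to do better, since the classes overlap and every wrong guess is evidence about all of them. This leads to our question.

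> *What is the smallest factor by which a single learner must exceed the optimal mistake bounds of all the classes in a nested sequence?*

We call this factor the *price of non-uniformity*. Our contributions are the following.

- For deterministic learners with $K$ labels, we prove that the worst-case price is exactly $\min\{K,4\}$ (Section 4).
- For randomized learners, oblivious adversaries and infinitely many labels, we prove that it is at least $4$ and less than $4.64$ (Section 5). We do not determine its exact value.

### 1.1 Overview of the Main Results

A *chain* is a sequence $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots\subseteq\mathcal Y^{\mathcal X}$ of non-empty classes of finite bandit Littlestone dimension. We write $M_{\mathbf A}(\mathcal H)$ for the worst-case expected number of mistakes of a learner $\mathbf A$ on targets in $\mathcal H$. Section 3 has the definitions.

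#### 1.1.1 Deterministic Learners

**Theorem 1.1.** *Let $K=|\mathcal Y|\in\{2,3,\dots\}\cup\{\infty\}$, and consider chains with $d_k=\mathrm{BLdim}(\mathcal H_k)\to\infty$.*

- *Every such chain has a deterministic learner $\mathbf A$ with $M_{\mathbf A}(\mathcal H_k)\le(\min\{K,4\}+o(1))\,d_k$.*
- *For every $g:\mathbb N\to\mathbb N$ there is such a chain, consisting of finite classes on a countable domain, for which every deterministic learner $\mathbf A$ satisfies*
$$\limsup_{k\to\infty}\frac{M_{\mathbf A}(\mathcal H_k)}{d_k+g(k)}\ge\min\{K,4\}.$$

The lower bound is the main technical contribution. Because $g$ is arbitrary, the loss cannot be explained as the cost of describing the index $k$.

The proof meets two obstacles. First, many levels of the chain must recommend the same label, so one guess makes progress on many levels at once. We give an adversary that limits this shared progress along every subsequence of levels. The resulting recurrence has two extreme cases, which yield the constants $K$ and $4$. Second, each level must remain easy on its own when instances are repeated or reordered. We arrange this by making each instance name a history of past guesses, so that one mistake can confirm the whole history.

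#### 1.1.2 Randomized Learners

Let $\mathrm{opt}(\mathcal H)$ be the optimal mistake bound of randomized learners against an oblivious adversary.

**Theorem 1.2.** *Consider chains with $r_k=\mathrm{opt}(\mathcal H_k)\to\infty$.*

- *Every such chain has a randomized learner $\mathbf A$ with $M_{\mathbf A}(\mathcal H_k)\le(c+o(1))\,r_k$, where $c=6/(3\ln3-2)<4.64$.*
- *If $\mathcal Y$ is infinite, then for every $g:\mathbb N\to\mathbb N$ there is such a chain, consisting of finite classes on a countable domain, for which every randomized learner $\mathbf A$ satisfies*
$$\limsup_{k\to\infty}\frac{M_{\mathbf A}(\mathcal H_k)}{r_k+g(k)}\ge4.$$

Randomization therefore does not lower the price. Under full supervision, by contrast, standard expert aggregation lowers it to $1$ (Appendix A). The constant $4$ here has a different source from the one in Theorem 1.1. It arises from a search problem in which wrong guesses make a level less likely without ruling it out.

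## 2 Related Work

**Non-Uniform Online Learning.** The closest works are Hanneke, Shaeiri, and Wang [2025] and Lu [2024]. Both characterize learnability and prove the quadratic bound above. Their necessity proofs treat one piece at a time, so they show no loss from learning the pieces together.

**Adapting to an Unknown Parameter.** Filmus et al. [2023] adapt to an unknown number of label errors under full supervision, losing a factor $1+o(1)$. Filmus et al. [2024] do so under bandit feedback with a doubling trick, losing a constant factor. For regret in bandit problems, Lattimore [2015] and Marinov and Zimmert [2021] prove trade-offs between comparators. Those results do not concern realizable mistake bounds.

**Online Bidding and Search.** In online bidding, one pays for successive bids until a bid reaches an unknown threshold. The optimal ratio is $4$ for deterministic strategies and $e$ for randomized ones [Chrobak et al., 2008]. Our Lemma 4.3 extends the ratio argument for the deterministic bound, which that paper credits to Azar. A bidder makes progress on one bid at a time, so the bidding bound does not apply to learners. Indeed, it fails for three labels. Our randomized example embeds search with exponential detection [Koopman, 1957; Black, 1965]. Our randomized learner uses restarts, as in Luby et al. [1993], with random cutoffs in the spirit of Karlin et al. [1994].

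## 3 Notations, Definitions, and Preliminaries

**Online Learning.** The instance space $\mathcal X$ is a non-empty set and the label space $\mathcal Y$ is countable. A target $h\in\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and instances $x_1,x_2,\dots$ are fixed in advance. In round $t$ the learner sees $x_t$, predicts $\hat y_t\in\mathcal Y$, and observes $\mathbb I[\hat y_t\ne h(x_t)]$. A randomized learner is a deterministic learner that depends on a random seed. We set
$$M_{\mathbf A}(\mathcal H)=\sup_{h\in\mathcal H}\ \sup_{(x_t)}\ \mathbb E\sum_{t\ge1}\mathbb I[\hat y_t\ne h(x_t)],\qquad \mathrm{opt}(\mathcal H)=\inf_{\mathbf A}M_{\mathbf A}(\mathcal H).$$

**Bandit Littlestone Dimension.** We put $\mathrm{BLdim}(\emptyset)=-1$, and every non-empty class has dimension at least $0$. A class $V$ has dimension at least $d+1$ if, for some $x$, the class $\{h\in V:h(x)\ne y\}$ has dimension at least $d$ for every $y\in\mathcal Y$.

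**Theorem 3.1** ([Daniely et al., 2011]; see also [Raman et al., 2024, Theorem 7]). *For non-empty $\mathcal H$, the minimum of $M_{\mathbf A}(\mathcal H)$ over deterministic learners is $\mathrm{BLdim}(\mathcal H)$.*

Both lower bounds are assembled from finite examples by the next lemma, proved in Appendix A. In it, either $\mathrm{val}=\mathrm{BLdim}$ and learners are deterministic, or $\mathrm{val}=\mathrm{opt}$ and learners are randomized.

**Lemma 3.2.** *Let $\rho^*>1$. Suppose that for every $\rho\in(1,\rho^*)$ there is an $N$ such that, for arbitrarily large $B$, there are finite non-empty classes $\mathcal G_1\subseteq\dots\subseteq\mathcal G_N$ on a finite domain with these properties:*

1. *$\mathrm{val}(\mathcal G_k)\le(k+1)B$ for every $k$.*
2. *Every learner $\mathbf A$ has $M_{\mathbf A}(\mathcal G_k)\ge\rho(k+2)B$ for some $k$.*

*Then for every $g:\mathbb N\to\mathbb N$ there is a chain of finite classes on a countable domain, with $\mathrm{val}(\mathcal H_k)\to\infty$, such that every learner satisfies $\limsup_k M_{\mathbf A}(\mathcal H_k)/(\mathrm{val}(\mathcal H_k)+g(k))\ge\rho^*$.*

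## 4 Deterministic Learners

### 4.1 Upper Bounds

For $n\ge0$, let $V_n$ be the largest member of the chain with dimension at most $n$, or $\emptyset$ if there is none. Since $\mathcal H_k\subseteq V_{d_k}$, the following gives the first part of Theorem 1.1.

**Proposition 4.1.** *Some deterministic learner makes at most $4n$ mistakes on $V_n$ for every $n\ge1$. If $K<\infty$, another makes at most $Kn+O_K(\sqrt n\log n)$ for every $n\ge 2$.*

*Proof.* The first learner works in phases $i=0,1,\dots$. Phase $i$ runs a fresh optimal learner for $V_{2^i-1}$, predicting arbitrarily if that class is empty, and ends after $2^i$ mistakes. For a target in $V_n$, the first phase with $2^i>n$ never ends. That phase has $2^i\le2n$, so there are fewer than $2^{i+1}\le4n$ mistakes in total.

The second learner holds a vote, with weights of the type used by Gaillard et al. [2014]. For $n\ge1$, let $\eta_n=1/(2\sqrt n)$ and start with $w_n=1/(n(n+1))$. On instance $x$, index $n$ votes for a label $y$ such that $\{h\in V_n:h(x)\ne y\}$ has smaller dimension than $V_n$. Such a label exists by definition if $V_n\ne\emptyset$, and otherwise the vote is arbitrary. The learner predicts a label $\hat y$ whose voters have the largest total of $\eta_nw_n$.

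After a mistake, it deletes from every $V_n$ the hypotheses with $h(x)=\hat y$, and sets
$$w_n\leftarrow w_n\bigl(1+\eta_n(1/K-\mathbb I[n\text{ voted for }\hat y])\bigr).$$
The choice of $\hat y$ ensures that $\sum_nw_n$ never increases, so $w_n\le1$ throughout.

Suppose the target lies in $V_n$. It is never deleted, so $n$ voted for $\hat y$ in at most $n$ of the mistaken rounds. After $t$ mistakes, the inequality $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$ gives
$$0\ge\ln w_n\ge-\ln(n(n+1))+\eta_n(t/K-n)-\eta_n^2t.$$
Hence $t(1/K-\eta_n)\le n+2\sqrt n\ln(n(n+1))$. This proves the claim for $n\ge K^2$, and smaller $n$ follow by nesting. $\square$

### 4.2 A Counting Game

Fix a finite $K$, identify $\mathcal Y$ with $\mathbb Z_K$, and put $\gamma=1-1/K$. Let $N,L,B$ be positive integers.

A *play* is a string in $\mathcal Y^{L^2}$, divided into $L$ blocks of length $L$. A *history* is a string whose length belongs to $\{0,L,\dots,L^2-L\}$. A *strategy* assigns to each history $\sigma$ a label $e_j(\sigma)$ for every *level* $j\in[N]$. A symbol in the block following $\sigma$ *hits* level $j$ if it equals $e_j(\sigma)$.

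For a string $\pi$ of length at most $L^2$, let $s_j(\pi)$ count its hits on level $j$, and let
$$b_j(\pi)=\min_{j\le l\le N}\bigl(lB-s_l(\pi)\bigr).$$
Level $j$ is *alive* at $\pi$ if $b_j(\pi)\ge0$. Note that $b_j(\pi)$ cannot increase when $\pi$ is extended or $j$ is lowered. Along a fixed play, $s_j(t)$ refers to the prefix of length $t$.

The first lemma limits how much progress can be shared among levels. It combines list scheduling [Graham, 1966] with approachability [Blackwell, 1956], in the reflected form of Tammelin [2014].

**Lemma 4.2.** *Let $\Delta=K(2^{N/2}L^{3/2}+2L)$. There is a strategy such that, for every play, all levels $j_1<\dots<j_n$, and all times $t\le t'$,*
$$\sum_{i=1}^n\gamma^{i-1}\bigl(s_{j_i}(t')-s_{j_i}(t)\bigr)\le t'-t+\Delta.$$

*Proof.* To each sequence $j_1<\dots<j_n$ associate the vector $\lambda\in\mathbb R^N$ with $\lambda_{j_i}=\gamma^{i-1}$ and zeros elsewhere. Let $\Lambda$ be the set of these vectors, so $|\Lambda|\le2^N$. If exactly $i$ terms of the sequence lie below $j$, then $\frac1K\sum_{l<j}\lambda_l=1-\gamma^i$ and $\lambda_j\le\gamma^i$. Hence every $w$ in the convex hull of $\Lambda$ satisfies
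$$w_j+\frac1K\sum_{l<j}w_l\le1\qquad\text{for all }j.\tag{1}$$
Given such a $w$, process the levels in increasing order, and give each one a label whose current total $w$-weight is least. By (1), every label ends with weight at most $1$.

The strategy keeps numbers $Z_\lambda\ge0$, initially zero. Before each block it labels the levels in this way for $w=\sum_\lambda Z_\lambda\lambda/\sum_\lambda Z_\lambda$, or arbitrarily if all $Z_\lambda$ vanish. Let $v_t\in\{0,1\}^N$ indicate the levels hit at time $t$, and let $D_\lambda$ be the sum of $\langle\lambda,v_t\rangle-1$ over the block. After the block, the strategy sets $Z_\lambda\leftarrow\max\{0,Z_\lambda+D_\lambda\}$.

Since $\langle w,v_t\rangle\le1$, we have $\sum_\lambda Z_\lambda D_\lambda\le0$ before the update. Also $|D_\lambda|\le KL$, because $\|\lambda\|_1\le K$. So $\sum_\lambda Z_\lambda^2$ grows by at most $2^NK^2L^2$ per block, and always $Z_\lambda\le2^{N/2}KL^{3/2}$.

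The sum of $D_\lambda$ over consecutive blocks is at most the value of $Z_\lambda$ after the last of them. A time interval also contains at most two partial blocks, and each contributes at most $KL$. $\square$

The constant $\min\{K,4\}$ comes from the next lemma.

**Lemma 4.3.** *Let $1<\alpha<\min\{K,4\}$ and $\delta=1-\alpha/\min\{K,4\}$. Suppose that $0<a_0\le\dots\le a_n$ and $z_0,\dots,z_n\ge0$ satisfy*
$$z_i\le\alpha a_{i-1},\qquad \gamma z_i\ge z_{i-1}+a_i-\frac\alpha Ka_{i-1}\qquad(1\le i\le n).$$
*Then $n<4/\delta$.*

*Proof.* Let $u_i=z_i/a_i$. Fix $i\ge1$, and write $u=u_{i-1}$ and $r=a_i/a_{i-1}$. The assumptions become
$$ru_i\le\alpha,\qquad u_i\ge\varphi(r):=\frac1\gamma\Bigl(1+\frac{u-\alpha/K}{r}\Bigr).$$
Together they give $r+u-\alpha/K\le\gamma\alpha$, so $1\le r\le\alpha-u$. The function $\varphi$ is monotone, so its minimum on this interval is at an endpoint. At the endpoints,
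$$\varphi(1)\ge u+1-\frac\alpha K,$$
$$\varphi(\alpha-u)=\frac{\alpha}{\alpha-u}=u+\frac{\alpha-u(\alpha-u)}{\alpha-u}\ge u+1-\frac\alpha4.$$
The last step uses $u(\alpha-u)\le\alpha^2/4$. Thus $u_i\ge u_{i-1}+\delta$, and $n\delta\le u_n\le\alpha<4$. $\square$

**Lemma 4.4.** *For every $1<\rho<\min\{K,4\}$ there is an $N$ with the following property. Let $L$ be a sufficiently large multiple of $4(N+2)$, let $B=L^2/(4(N+2))$, and use the strategy of Lemma 4.2. Then every play has a level $j$ that is alive at time $\lceil\rho(j+2)B\rceil$.*

*Proof.* Choose $\alpha\in(\rho,\min\{K,4\})$, with $\delta$ as in Lemma 4.3. Put
$$n=\lceil4/\delta\rceil,\qquad j_0=\lceil22/(\alpha-\rho)\rceil,\qquad N=16^nj_0.$$
Take $L$ large enough that $\Delta\le B$. All times in the statement are at most $4(N+2)B=L^2$.

Suppose that some play has no such level. Set $t_0=0$. For $i=1,\dots,n$, let $t_i$ be the first time at which level $j_{i-1}+1$ is not alive. Choose a level $j_i>j_{i-1}$ with $s_{j_i}(t_i)>j_iB$. Then
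$$j_iB<t_i\le\lceil\rho(j_{i-1}+3)B\rceil.\tag{2}$$
This gives $j_i\le16j_{i-1}$, so the construction stays within $[N]$. The times $t_i$ are non-decreasing, because $b_j$ is non-decreasing in $j$.

Define
$$F_i(t)=\sum_{l=i}^n\gamma^{l-i}s_{j_l}(t),\qquad z_i=t_i-F_{i+1}(t_i)+\Delta,\qquad a_i=j_iB-2\Delta,$$
where $F_{n+1}=0$. The $a_i$ are positive and increasing. Lemma 4.2 gives $z_i\ge0$, and also
$$F_i(t_i)\le F_i(t_{i-1})+t_i-t_{i-1}+\Delta=t_i-z_{i-1}+2\Delta.$$
Since $\gamma F_{i+1}=F_i-s_{j_i}$, it follows that
$$\gamma z_i\ge\gamma t_i-F_i(t_i)+j_iB\ge z_{i-1}+a_i-t_i/K.$$
Finally, (2) and the choice of $j_0$ give
$$\max\{z_i,t_i\}\le t_i+\Delta\le(\rho j_{i-1}+14)B\le(\alpha j_{i-1}-8)B\le\alpha a_{i-1}.$$
So Lemma 4.3 applies and yields $n<4/\delta$, a contradiction. $\square$

### 4.3 From the Game to a Hypothesis Class

Keep the parameters and the strategy of Lemma 4.4. The instances are the pairs $(\sigma,i)$, where $\sigma$ is a history and $i\in[L]$. We write $\sigma\preceq\pi$ when $\sigma$ is a prefix of $\pi$.

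For each $j$ and $\sigma$, choose a level $l\ge j$ attaining the minimum in $b_j(\sigma)$, and put $c_j(\sigma)=e_l(\sigma)$. This choice has the following consequence.

(∗) If $\sigma\preceq\pi$ and $\pi$ has $m$ symbols equal to $c_j(\sigma)$ in the block following $\sigma$, then $b_j(\pi)\le b_j(\sigma)-m$.

For a level $j$ and a string $\pi$ of length at most $L^2$, define
$$h_{j,\pi}(\sigma,i)=\begin{cases}0&\text{if }\sigma\not\preceq\pi,\\ c_j(\sigma)+1&\text{if }\sigma\preceq\pi,\ |\sigma|+i\le|\pi|,\text{ and }\pi_{|\sigma|+i}=c_j(\sigma),\\ c_j(\sigma)&\text{otherwise.}\end{cases}$$
Let $\mathcal G_k=\{h_{j,\pi}:j\le k,\ b_j(\pi)\ge0\}$.

**Lemma 4.5.** $\mathrm{BLdim}(\mathcal G_k)\le kB+NL+L+N$.

*Proof.* By Theorem 3.1, it suffices to give a deterministic learner with this mistake bound. Its state consists of a level $j$, a history $\sigma$, and a set $I\subseteq[L]$. Initially $j=k$, and $\sigma$ and $I$ are empty. On instance $(\tau,i)$ it predicts

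- $h_{j,\sigma}(\tau,i)$ if $\tau$ is a proper prefix of $\sigma$;
- $c_j(\sigma)+\mathbb I[i\in I]$ if $\tau=\sigma$;
- $0$ if $\tau\not\preceq\sigma$.

The state changes only after a mistake, and there are three types.

1. If $\tau\not\preceq\sigma$, check whether $\tau_{|\sigma|+i'}=c_j(\sigma)$ for all $i'\in I$. If the check fails, lower $j$ by one. In either case set $\sigma\leftarrow\tau$ and $I\leftarrow\emptyset$.
2. If $\tau=\sigma$ and $i\notin I$, add $i$ to $I$.
3. Otherwise, lower $j$ by one and set $I\leftarrow\emptyset$.

Let the target be $h_{j^*,\pi}$, with $j^*\le k$ and $b_{j^*}(\pi)\ge0$. We claim that $\sigma\preceq\pi$ and $j\ge j^*$ always hold. A mistake of type 1 shows that the target is nonzero at $(\tau,i)$, so $\tau\preceq\pi$. This preserves the first property, and it shows that $\tau$ properly extends $\sigma$.

For the second property, suppose that $j=j^*$. Every $i'\in I$ was added under the current $j$ and $\sigma$. So the target takes the value $c_j(\sigma)+1$ at $(\sigma,i')$, and $\pi_{|\sigma|+i'}=c_j(\sigma)$. Hence the check in type 1 passes, and the predictions at these instances are correct. The predictions at proper prefixes of $\sigma$ are also correct, since $\sigma\preceq\pi$. Thus type 3 cannot occur, and $j$ is never lowered below $j^*$.

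Now we count. There are at most $L$ mistakes of type 1 and at most $N$ of type 3. Call a maximal period with constant $(j,\sigma)$ a *stage*. Each stage has at most $L$ mistakes of type 2. The last stage and the stages that end by lowering $j$ therefore contribute at most $NL$ of them.

Every other stage ends with a successful check. By (∗), the quantity $b_j(\sigma)$ then drops by at least $|I|$, which is the number of type 2 mistakes in that stage. This quantity starts at $kB$, never increases, and stays at least $b_{j^*}(\pi)\ge0$. So these stages contribute at most $kB$ mistakes of type 2. $\square$

*Proof of Theorem 1.1.* Only the lower bound remains. Suppose first that $K$ is finite. We check the two conditions of Lemma 3.2. For large $L$ we have $NL+L+N\le B$, so Lemma 4.5 gives the first.

For the second, take any deterministic learner. Present the instances $(\sigma,1),\dots,(\sigma,L)$, where $\sigma$ is the string of its predictions in earlier blocks, and always answer "wrong". After $L$ blocks its predictions form a play. By Lemma 4.4, some level $j$ is alive at the prefix $\pi$ of length $\lceil\rho(j+2)B\rceil$. Hence $h_{j,\pi}\in\mathcal G_j$.

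By construction, $h_{j,\pi}(\sigma,i)\ne\pi_{|\sigma|+i}$ whenever $\sigma\preceq\pi$ and $|\sigma|+i\le|\pi|$. So the first $|\pi|$ answers are truthful for this target, and the learner makes at least $\rho(j+2)B$ mistakes on it.

If $\mathcal Y$ is infinite, use the example for $K=4$. The learner of Lemma 4.5 still applies. A prediction outside the four labels is known to be wrong. So any learner can be simulated, with no additional mistakes, by one that uses only those four labels. $\square$

## 5 Randomized Learners

### 5.1 Upper Bound

For each $k$, fix a learner $\mathbf A_k$ with $M_{\mathbf A_k}(\mathcal H_k)\le r_k+1$.

**Algorithm 1.** Let $t_0=1$ and $t_{i+1}=U_it_i$, where the $U_i$ are independent and uniform on $[1,3]$. Phase $i$ consists of the rounds in which the number of earlier mistakes lies in $[t_i,t_{i+1})$. In phase $i$, run a fresh copy of $\mathbf A_l$ for the largest $l$ with $r_l+2\le2t_i/3$. Predict arbitrarily before the first mistake, and whenever there is no such $l$.

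*Proof of the first part of Theorem 1.2.* Fix a target in $\mathcal H_k$ and an instance sequence. Let $M$ be the total number of mistakes. Put $a=\frac32(r_k+2)$, and let $\nu$ be the first index with $t_\nu\ge a$. Define $\Psi_i=2t_i$ if $M\ge t_i$, and $\Psi_i=M$ otherwise. We show that $\Psi_i$ is a supermartingale from index $\nu$ on.

Condition on $t_0,\dots,t_i$ and on the seeds of the earlier phases. These determine $\Psi_i$. Suppose that $i\ge\nu$. If $M<t_i$, then $\Psi_{i+1}=\Psi_i$.

Otherwise, let $W$ be one plus the number of mistakes that the copy for phase $i$ would make on the remaining sequence if it were never stopped. The remaining sequence is fixed, and the class of this copy contains the target. So $\mathbb EW\le2t_i/3$, and $W$ is independent of $U_i$.

If $t_{i+1}>t_i+W$, the phase never ends and $\Psi_{i+1}=M\le t_i+W$. In all cases $\Psi_{i+1}\le2t_{i+1}$. For $w=W/t_i\le2$, averaging over $U_i$ gives
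$$\frac{\mathbb E[\Psi_{i+1}\mid W]}{t_i}\le\int_1^{1+w}u\,du+(1+w)\Bigl(1-\frac w2\Bigr)=1+\frac{3w}2.$$
For $w>2$ the left side is at most $4$, so the same bound holds. Hence $\mathbb E\Psi_{i+1}\le t_i+\frac32\mathbb EW\le2t_i=\Psi_i$.

Now $\Psi_i\ge\min\{M,t_i\}$, and $t_i\to\infty$ almost surely. Fatou's lemma gives $\mathbb EM\le\mathbb E\Psi_\nu\le2\,\mathbb Et_\nu$.

We use the renewal theorem [Feller, 1971, Chapter XI]. For a random walk with positive non-lattice steps $\xi$ of finite mean, the overshoot over a growing level converges in law to the density $\Pr(\xi>x)/\mathbb E\xi$. Here $\xi=\ln U_0$ is bounded, so as $k\to\infty$,
$$\frac{\mathbb Et_\nu}{a}\to\frac{\int_0^\infty e^x\Pr(\xi>x)\,dx}{\mathbb E\xi}=\frac{\mathbb EU_0-1}{\mathbb E\ln U_0}=\frac2{3\ln3-2}.$$
Substituting $a=\frac32(r_k+2)$ proves the claim. $\square$

### 5.2 Lower Bound

We need a family in which one correct guess nearly identifies the target, while wrong guesses help no more than they would against independent random labels.

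**Lemma 5.1.** *Fix $N$, let $q$ be a sufficiently large perfect square, and let $T=2Nq$. There is a list $\mathcal F$ of $q^{3/2}$ functions $f:[T]\to[q]$ with these properties:*

1. *For all $x$ and $y$, at most $2\sqrt q$ members satisfy $f(x)=y$.*
2. *For all $S\subseteq[T]$ and $y\in[q]^S$, the fraction of members with $f(x)\ne y_x$ for all $x\in S$ is at least $(1-1/q)^{|S|}-1/N$.*

*Proof.* Choose all values independently and uniformly. By Chernoff's bound, the first property fails with probability at most $Tq\,e^{-\sqrt q/3}$. By Hoeffding's inequality, the second fails with probability at most $(q+1)^Te^{-2q^{3/2}/N^2}$. Both tend to zero as $q\to\infty$. $\square$

**Lemma 5.2.** *If $m\in[N]$ and $u_1,\dots,u_N\ge0$ have sum at most $2m$, then*
$$\sum_{k=1}^N\frac{e^{-u_k}}{k^2}\ge\frac2m-\frac{3+2\ln m}{m^2}-\frac1N.$$

*Proof.* We use $e^x\ge1+x$. For $k\le m$, the $k$-th term is at least $m^{-2}(1+2\ln(m/k)-u_k)$. For $k>m$, it is at least $k^{-2}-u_k/m^2$. Sum these bounds, using
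$$\sum_{k\le m}\ln\frac mk\ge m-1-\ln m,\qquad\sum_{m<k\le N}\frac1{k^2}\ge\frac1m-\frac1{m^2}-\frac1N.\qquad\square$$

*Proof of the second part of Theorem 1.2.* Take the domain $[T]$, and identify $[N]\times[q]$ with a subset of $\mathcal Y$. Define
$$\mathcal G_k=\{x\mapsto(j,f(x)):j\le k,\ f\in\mathcal F\}.$$
We check the conditions of Lemma 3.2 with $B=q$.

For $\mathcal G_k$, guess uniformly from $[k]\times[q]$ until a guess is correct. This costs at most $kq$ mistakes in expectation. At most $2\sqrt q$ hypotheses then remain, and we follow each until it errs. Hence $\mathrm{opt}(\mathcal G_k)\le(k+1)q$.

Now take any learner $\mathbf A$, and present the instances $1,\dots,T$ in order. For a fixed seed, consider its predictions when every answer is "wrong". Let $s_k(t)$ count those among the first $t$ that lie in $\{k\}\times[q]$.

If a target disagrees with all of the first $t$ predictions, then the actual run follows this one through round $t$, and round $t$ is a mistake. Average over the targets $x\mapsto(k,f(x))$ and over the seed. Lemma 5.1 and $1-1/q\ge e^{-1/(q-1)}$ give
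$$M_{\mathbf A}(\mathcal G_k)\ge\mathbb E\sum_{t=1}^Te^{-s_k(t)/(q-1)}-2q.$$

For each $m\in[N]$, there are $2(q-1)$ rounds $t\le T$ with $\lceil t/(2(q-1))\rceil=m$. In these rounds, $\sum_ks_k(t)/(q-1)\le2m$. Lemma 5.2 therefore yields
$$\sum_{k=1}^N\frac{M_{\mathbf A}(\mathcal G_k)}{k^2}\ge2(q-1)\sum_{m=1}^N\Bigl(\frac2m-\frac{3+2\ln m}{m^2}-\frac1N\Bigr)-4q\ge4(q-1)\ln N-20q.$$
Here we used $\sum_m(3+2\ln m)/m^2<7$. On the other hand, $\sum_{k\le N}(k+2)q/k^2\le q(\ln N+5)$. So some $k$ satisfies
$$\frac{M_{\mathbf A}(\mathcal G_k)}{(k+2)q}\ge\frac{4(1-1/q)\ln N-20}{\ln N+5}.$$
Given $\rho<4$, we can fix $N$ so that the right side exceeds $\rho$ for all large $q$. Lemma 3.2 completes the proof. $\square$

## 6 Conclusion, Discussion, and Future Directions

For nested classes in the realizable online model, the quadratic bound of Hanneke, Shaeiri, and Wang [2025] can be made linear in the bandit Littlestone dimension. For deterministic learners, the best possible leading constant is $\min\{K,4\}$. With four or more labels, complete knowledge of the classes gives no worst-case advantage over restarting a black box. With infinitely many labels, randomized learners also lose a factor of at least $4$ against their own optimum.

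Two questions remain. The first is the exact randomized price for infinitely many labels, which lies in $[4,4.64)$. The second is the randomized price for a fixed finite $K\ge3$. Our randomized lower bound does not cover that case, because its number of labels grows with the mistake bound.

## A Remaining Proofs

*Proof of Lemma 3.2.* Choose $1<\rho_1<\rho_2<\cdots$ tending to $\rho^*$, with corresponding lengths $N_1,N_2,\dots$. We select one example for each $\rho_m$, on pairwise disjoint domains. Every hypothesis is extended by one fixed label outside its own domain.

Let $\mathcal P_m$ be the finite set of hypotheses from the earlier examples. Choose the $m$-th example with
$$B\ge m+|\mathcal P_m|+\max\{g(i):i\le N_1+\dots+N_m\},$$
and append $\mathcal P_m\cup\mathcal G_1,\dots,\mathcal P_m\cup\mathcal G_{N_m}$ to the chain.

To learn $\mathcal P_m\cup\mathcal G_k$, follow each member of $\mathcal P_m$ until it errs. Then run a learner for $\mathcal G_k$, predicting the fixed label outside its domain. If $i$ is the position of this class in the chain, it follows that $\mathrm{val}(\mathcal H_i)+g(i)\le(k+2)B$.

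Every learner for the chain restricts to a learner for the $m$-th example. By the second condition, its ratio is at least $\rho_m$ at some position belonging to that example. The same condition shows that the last class of the example has value at least $B\ge m$, so the values tend to infinity. $\square$

**Full supervision.** For completeness, we give the standard aggregation argument mentioned after Theorem 1.2; compare Filmus et al. [2023]. Let $\mathbf A_n$ make at most $n+1$ expected mistakes on the largest class whose optimal full-supervision bound is at most $n$. If there is no such class, $\mathbf A_n$ is arbitrary. All these learners can be simulated, because the true labels are revealed.

With $\eta_n$ and $w_n$ as in Proposition 4.1, follow $\mathbf A_n$ with probability proportional to $\eta_nw_n$. Then multiply $w_n$ by $1+\eta_n(\ell-\ell_n)$, where $\ell$ and $\ell_n$ are the error probabilities of the aggregate and of $\mathbf A_n$ in that round. The sum of the weights stays equal to $1$. Since $(\ell-\ell_n)^2\le\ell+\ell_n$, the same calculation as before gives
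$$(1-\eta_n)\sum_t\ell\le(1+\eta_n)(n+1)+2\sqrt n\ln(n(n+1)).$$
The aggregate therefore makes at most $(1+o(1))\,n$ expected mistakes on that class.
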